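# Two-sided bounds for the norm of a random principal submatrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Keep each index of an $n\times n$ Hermitian matrix independently, with probability at least $\delta$. For $q\ge\max\{2,2\log n,\log(1/\delta)\}$, we compare the $L_q$ norm of the spectral norm of the resulting principal submatrix with a deterministic quantity: the largest norm of a diagonal reweighting of the matrix with relative entropy at most $q$. If $\delta\ge e^{-\sqrt q}$, the two agree up to universal constants for every matrix, and the order $\sqrt q$ in this condition is best possible. For smaller $\delta$ they agree up to constants and an additive term of $\sqrt q$ times the largest off-diagonal entry. In this range of $q$, the result sharpens an upper bound of Tropp. The proof rests on a second two-sided estimate, in terms of polynomially many nonrandom test vectors, which holds for all moments $p\ge1$ and all sampling probabilities.

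## 1. Introduction

Let $n\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{1\to2}$ for the largest length of a column, and $\|\cdot\|_{\max}$ for the largest modulus of an entry. For $J\subset[n]$, let $P_J$ be the coordinate projector, and put $x_J=P_Jx$ and $A_J=P_JAP_J$. The random set $T\subset[n]$ contains each $j$ independently with probability $d_j\in(0,1)$. We set
$$R=P_T,\qquad \delta=\min_jd_j,\qquad L=\log(1/\delta),\qquad \mathbb E_pX=(\mathbb E|X|^p)^{1/p}.$$
The letters $c,C$ denote positive universal constants, $\asymp$ denotes equivalence up to such constants, and $0/0=0$.

For $u\in[0,1]^n$, let $W_u=\operatorname{diag}(\sqrt{u_j})$ and
$$\operatorname{Ent}(u)=\sum_j\Big[u_j\log\frac{u_j}{d_j}+(1-u_j)\log\frac{1-u_j}{1-d_j}\Big].$$
Our main result describes the norm of a random principal submatrix by the quantity
$$\mathcal M_q(A)=\max_{u\in\mathcal U_q}\|W_uAW_u\|,\qquad \mathcal U_q=\{u\in[0,1]^n:\operatorname{Ent}(u)\le q\}.$$

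**Theorem 1.1** *(Entropy formula). Let $A$ be an $n\times n$ Hermitian matrix with off-diagonal part $H$, and let $q\ge\max\{2,2\log n,L\}$. Then*
$$c\,\mathcal M_q(A)\le\mathbb E_q\|RAR\|\le C\Big[\mathcal M_q(A)+\min\Big\{\sqrt q\,\|H\|_{\max},\ \frac L{\sqrt q}\,\mathcal M_q(A)\Big\}\Big].$$
*In particular, $\mathbb E_q\|RAR\|\asymp\mathcal M_q(A)$ for every $A$ if $\delta\ge e^{-\sqrt q}$.*

The requirement $q\ge L$ is automatic when $\delta\ge n^{-2}$. Proposition 5.2 shows that the equivalence can fail once $L/\sqrt q$ is large, and that the coefficient $\sqrt q$ of $\|H\|_{\max}$ has the optimal order. The next theorem is less explicit, but it needs no condition on the moment or on the probabilities.

**Theorem 1.2** *(Test vectors). Let $A$ be an $n\times n$ Hermitian matrix, and let $p\ge1$. There is a nonrandom set $\mathcal N\subset\mathbb C^n$, depending on $A$, $p$ and $(d_j)$, such that $|\mathcal N|\le n^C$ and*
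$$\mathbb E_p\|RAR\|\asymp\mathbb E_p\max_{x\in\mathcal N}\frac{\|RARx\|}{\|Rx\|}.$$
*Consequently, for $q\ge2\log n$,*
$$\mathbb E_q\|RAR\|\asymp\sup_{x\in\mathbb C^n}\mathbb E_q\frac{\|RARx\|}{\|Rx\|}.$$

The closest earlier result is due to Tropp [14, Thm. 1.1], who built on [2,11]. For equal probabilities, $p\ge2$, $q=\max\{p,2\log n\}$ and $D=A-H$, he proved
$$\mathbb E_p\|RAR\|\le C\big[q\,\mathbb E_p\|RHR\|_{\max}+\sqrt{\delta q}\,\mathbb E_p\|HR\|_{1\to2}+\delta\|H\|\big]+\mathbb E_p\|RDR\|.\tag{1}$$
Later work gave tail bounds with better constants [4], unequal probabilities [12], and a dependent sampling model [13]. These are upper bounds of the same form as (1), and they cannot be reversed. For the adjacency matrix of a perfect matching, for example, (1) loses a factor of order $q$ when $p=q\ge L$.

When $p=q\ge L$, Theorem 1.1 is at least as strong as (1), up to constants. Indeed, $\mathcal M_q(A)$ is a lower bound, and the remaining term has coefficient $\sqrt q$ in place of $q$, since $\mathbb E_q\|RHR\|_{\max}\ge e^{-2}\|H\|_{\max}$. For smaller $p$, Theorem 1.1 gives only an upper bound, while Theorem 1.2 remains two-sided.

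Two-sided estimates are known for matrices with independent entries [6,9,10], but the entries of $RAR$ are dependent and quadratic in the selectors. Optimizing over product measures of bounded entropy is the mean-field principle of nonlinear large deviations [3]; see [5] for eigenvalues of random graphs.

We prove Theorem 1.2 in Section 3 and Theorem 1.1 in Section 4. Section 5 treats dictionaries and sharpness.

## 2. Preliminaries

Two elementary facts will be used repeatedly. If a real random variable satisfies $X\le b$ and $\mathbb EX\ge a>0$, then
$$\mathbb P(X\ge a/2)\ge a/(2b).\tag{2}$$
If $H$ has zero diagonal and $S$ is a uniformly random subset of $[n]$, then
$$H=4\,\mathbb E_SP_SHP_{S^c}.\tag{3}$$
This is the identity behind decoupling in [2,14].

The first proposition bounds a signed sum of rank-one matrices. Its method, compression to polynomials of low degree, comes from [1,6,10].

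**Proposition 2.1** *(Signed sums). Let $B$ be an $n\times n$ matrix, let $k\ge\log n$ be an integer, and put $h=\max_{|J|\le k}\|BP_J\|$. If $\mathcal E=\operatorname{diag}(\varepsilon_j)$ has independent Rademacher entries, then*
$$\mathbb E\|B\mathcal EB^*\|\le4h\|B\|.$$

**Proof.** Let $X=B\mathcal EB^*$, and let $b_j$ be the columns of $B$. For a polynomial $f=\sum_{|J|\le k}f_J\prod_{j\in J}\varepsilon_j$ with coefficients in $\mathbb C^n$, Cauchy–Schwarz gives
$$\begin{aligned}|\mathbb E\langle f,Xf\rangle|&\le2\sum_J\sum_{j\in J}|b_j^*f_J|\,|b_j^*f_{J\setminus\{j\}}|\\&\le2\Big(\sum_J\|P_JB^*f_J\|^2\Big)^{1/2}\Big(\sum_I\|B^*f_I\|^2\Big)^{1/2}\le2h\|B\|\,\mathbb E\|f\|^2.\end{aligned}$$
So multiplication by $X$, compressed to these polynomials, is a self-adjoint operator of norm at most $2h\|B\|$. Since $X^le_i$ has degree at most $l$, the $k$th power of the compression maps the constant $e_i$ to $X^ke_i$. Therefore
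$$\mathbb E\|X\|^{2k}\le\sum_i\mathbb E\|X^ke_i\|^2\le n(2h\|B\|)^{2k}.$$
Finally, $n^{1/2k}\le2$. □

The function $\operatorname{Ent}$ is convex and vanishes at $d=(d_j)$. Taking $v=u/a+(1-1/a)d$, we see that
$$\text{for }a\ge1,\text{ each }u\in\mathcal U_{aq}\text{ satisfies }u\le av\text{ for some }v\in\mathcal U_q.\tag{4}$$
Define a norm and a function on $\mathbb C^n$ by
$$\|w\|_{(q)}=\max_{u\in\mathcal U_q}\|W_uw\|,\qquad F(w)=\sum_j\log\big(1-d_j+d_je^{|w_j|^2}\big).$$
Part (a) below is a form of the known moment estimates for sums of independent variables; compare [7].

**Proposition 2.2** *(Restriction of a vector). Let $q\ge\max\{2,L\}$ and $w\in\mathbb C^n$.*

*(a) We have $c\|w\|_{(q)}\le\mathbb E_q\|Rw\|\le2\|w\|_{(q)}$.*

*(b) We have $\|w\|_{(q)}^2\le q+F(w)$ and $F(w)\le\|w\|_{(q)}^2/\delta$. If $\|w\|_{(q)}^2\le q$, then $F(w)\le q$.*

**Proof.** (a) Assume $\|w\|_{(q)}=1$, and put $Y=\|Rw\|^2$. Let $a\ge1$, and let $E$ be an event of probability at least $e^{-aq}$. Relative entropy with respect to a product measure is superadditive, so the numbers $u_j=\mathbb P(j\in T\mid E)$ satisfy $\operatorname{Ent}(u)\le\log(1/\mathbb P(E))\le aq$. By (4), $\mathbb E[Y\mid E]\le a$. It follows that $\mathbb P(Y>a)\le e^{-aq}$, and integration gives $\mathbb EY^{q/2}\le2$.

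If some $|w_j|^2\ge1/8$, the lower bound follows from $\delta^{1/q}\ge1/e$. Otherwise let $u$ attain $\|w\|_{(q)}$. Under sampling with probabilities $u_j$, the variable $Y$ has mean $1$ and variance at most $1/8$, so $Y\ge1/2$ with probability at least $1/2$. The data processing inequality gives
$$q\ge\operatorname{Ent}(u)\ge\tfrac12\log\frac1{\mathbb P(Y\ge1/2)}-\log2.$$
Thus $\mathbb P(Y\ge1/2)\ge e^{-2q}/4$, which suffices.

(b) Coordinatewise optimization shows that
$$F(w)=\max_{u\in[0,1]^n}\big[\|W_uw\|^2-\operatorname{Ent}(u)\big].$$
This gives the first claim. The second follows from $F(w)\le\|w\|^2\le\|W_dw\|^2/\delta$. If $\|w\|_{(q)}^2\le q$, the bracket is at most $q$ on $\mathcal U_q$, and by (4) it is nonpositive elsewhere. □

## 3. Test vectors for a random submatrix

We split the sample into three parts and use two of them to build a short list of vectors, one of which detects the norm on the third. The difficulty comes from vectors with $k\asymp\log n$ nonzero entries, because there are about $n^k$ possible supports. The following lemma reduces this number to $ne^{O(k)}$. It plays the role that the counting of connected sets plays in [8].

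For each $V\subset[n]$ and $\gamma>0$, fix a $\gamma$-net $\mathcal B(V,\gamma)$ inside the unit ball of the vectors supported on $V$, with at most $(1+2/\gamma)^{2|V|}$ elements. In Lemma 3.1 and Theorem 3.2, the set $T$ is deterministic.

**Lemma 3.1.** *For each $\kappa\in(0,1]$ there are constants $\eta(\kappa)\in(0,\kappa]$ and $C_\kappa$ with the following property. Fix an integer $k\ge1$. To each $n\times n$ Hermitian matrix $G$ and each $S\subset[n]$ one can assign a family $\mathcal F_\kappa(G,S)$ of at most $(n+1)e^{C_\kappa k}$ subsets of $S$, each of size at most $k$. The family is unchanged when $G$ is multiplied by a nonzero real number.*

*Moreover, suppose that $J\subset T\subset[n]$, $|J|\le k$, $\|G_T\|\le1$ and $\|G_J\|\ge\kappa$. Then there are disjoint sets $K,U\subset J$ and a unit vector $y$ supported on $U$ such that*

*(i) $\|P_{J\setminus K}Gy\|\ge\eta(\kappa)$;*

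*(ii) $U\cap S\in\mathcal F_\kappa(G,S)$ whenever $K\subset S\subset T$.*

**Proof.** Put
$$b=1+\lceil256/\kappa^2\rceil,\qquad\eta=\frac{\kappa}{16\sqrt{b+1}},\qquad\gamma_m=\frac{\kappa m}{16k}.$$

*The family.* Let $m\in[1,2k]$ be a power of two. A *step at level $m$* starts from a set $V\subset S$ with $|V|\le2m$ and proceeds as follows. Choose $z\in\mathcal B(V,\gamma_m)$. Mark the $\lfloor k/\gamma_m^2\rfloor$ indices $j\in S$ with the largest $|(Gz)_j|$, breaking ties by index, or mark all of $S$ if it is smaller. Move to any set of at most $2bm$ marked indices.

Let $\mathcal F_\kappa(G,S)$ consist of the sets of size at most $k$ that can be reached from a subset of $S$ with at most one element, by zero or more steps with strictly increasing levels. The number of choices in one step is at most
$$(1+2/\gamma_m)^{4m}\Big[e\Big(1+\frac{k}{2bm\gamma_m^2}\Big)\Big]^{2bm}\le\exp\big(C'_\kappa m\log(4k/m)\big).$$
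Each level is used at most once, and $\sum_m m\log(4k/m)\le Ck$, the sum being over powers of two. This proves the bound on the size of the family.

*A well-connected subset.* Changing the sign of $G$ if necessary, choose a unit vector $v$ supported on $J$ with $\langle v,Gv\rangle\ge\kappa$. For $V\subset J$, set
$$Q(V)=\langle v_V,Gv_V\rangle,\qquad\pi(V)=\|v_V\|^2+|V|/k.$$
Let $I$ maximize $Q/\pi$ over the nonempty subsets of $J$. The maximum is at least $\kappa/2$, because $\pi(J)\le2$. Maximality gives $Q(I)-Q(I\setminus U)\ge\kappa\pi(U)/2$ for every $U\subset I$. The left side equals $2\operatorname{Re}\langle v_{I\setminus U},Gv_U\rangle+Q(U)$. Hence
$$\sum_{j\in I}|v_j|\,|(Gv_U)_j|\ge\frac\kappa4\,\pi(U)\qquad(U\subset I).\tag{5}$$

*Growth.* We construct disjoint sets $U_0,U_1,\ldots\subset I$ with $\pi(U_{t+1})\ge b\,\pi(U_t)$, starting from any singleton $U_0$. At stage $t$, write
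$$U=U_t,\qquad K=U_0\cup\dots\cup U_{t-1},\qquad\alpha=\pi(U).$$
Then $\pi(K)\le\alpha/(b-1)$. Stop if $\|P_{J\setminus K}Gv_U\|\ge\eta\sqrt\alpha$.

Otherwise let $m$ be the power of two with $m\le k\alpha<2m$. Thus $|U|\le2m$ and $\gamma_m\le\kappa\alpha/16$. Choose $z\in\mathcal B(U,\gamma_m)$ within $\gamma_m$ of $v_U$, and put
$$V=\{j\in I\setminus(K\cup U):|(Gz)_j|\ge\gamma_m/\sqrt k\}.$$
The indices with $|(Gz)_j|<\gamma_m/\sqrt k$ contribute at most $2\gamma_m\le\kappa\alpha/8$ to the sum in (5). The indices in $K$ contribute at most $\sqrt{\pi(K)\alpha}\le\kappa\alpha/16$. Since we have not stopped,
$$\frac{\kappa\alpha}{16}\le\sum_{j\in U\cup V}|v_j|\,|(Gv_U)_j|\le\sqrt{\alpha+\pi(V)}\;\eta\sqrt\alpha.$$
This yields $\pi(V)\ge b\alpha$. Let $U_{t+1}$ be a minimal subset of $V$ with $\pi(U_{t+1})\ge b\alpha$. Every index has weight at least $1/k$, so $|U_{t+1}|\le2bm$.

Since $\pi\le2$, the process stops at some stage $t$. Then (i) holds with $y=v_U/\|v_U\|$.

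To prove (ii), let $K\subset S\subset T$. Each vector $z$ used above satisfies $\|P_TGz\|\le1$. So at most $k/\gamma_m^2$ indices of $S$ satisfy $|(Gz)_j|\ge\gamma_m/\sqrt k$, and all of them are marked. The levels increase strictly because $b\ge2$. Therefore $U_0,\dots,U_{t-1},U_t\cap S$ is a permitted sequence. □

Now fix a Hermitian matrix $H$ with zero diagonal, and write
$$s(x,V)=\|H_Vx\|/\|x_V\|.$$
Let $Z=(Z_0,Z_1,Z_2)$ be the partition of $[n]$ obtained by giving each index an independent uniform label in $\{0,1,2\}$.

**Theorem 3.2.** *To each $Z$ and each $T\subset[n]$ one can assign a nonempty list $\mathcal L(Z,T)$ of at most $n^C$ vectors supported on $Z_2$, which depends on $T$ only through $T\setminus Z_2$, so that for every fixed $T$,*
$$\mathbb P_Z\Big(\max_{x\in\mathcal L(Z,T)}s(x,T\cap Z_2)\ge c_0\|H_T\|\Big)\ge n^{-C}.$$
*Here $c_0>0$ is universal.*

**Proof.** Put $k=\lceil\log n\rceil$, $T_a=T\cap Z_a$ and $P_a=P_{T_a}$. We use Lemma 3.1 with $2k$ in place of $k$. Define, in order,
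$$\kappa_1=10^{-7},\quad\kappa'=\frac{\kappa_1^2}{12},\quad\eta_1=\eta(\kappa'),\quad\kappa_2=\frac{\eta_1^2}{500},\quad\eta_2=\eta(\kappa_2),\quad\kappa_3=\frac{\eta_2}4,\quad\gamma=\frac{\eta_2^2}{120}.$$
The list consists of the zero vector and the following vectors:

- $e_j$ for $j\in Z_2$;
- $P_{Z_2}Hz$, for one unit eigenvector $z$ of $H_{T_0}$ whose eigenvalue has maximal modulus;
- $P_{Z_2}Hz$, for all $z\in\mathcal B(V,\gamma)$ and all $V\in\mathcal F_{\kappa'}(HP_0H,T_1)\cup\mathcal F_{\kappa_2}(H,T_1)$.

It has the required size and dependence on $T$.

Fix $T$ and put $M=H_T$. The case $M=0$ is trivial. Rescaling $H$ only rescales the vectors in the list, so we may assume $\|M\|=1$. For $z$ supported on $T$ with $\|z\|\le1$, we then have
$$s(P_{Z_2}Hz,T_2)\ge\|P_2MP_2Mz\|.\tag{6}$$
We distinguish four cases according to
$$h=\max_{J\subset T,\,|J|\le k}\|MP_J\|,\qquad\ell=\max_{J\subset T,\,|J|\le2k}\|M_J\|,\qquad\sigma=\|M\|_{1\to2}.$$

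*Case 1: $\sigma>\kappa_3$.* Choose $j$ with $\|Me_j\|=\sigma$. The diagonal of $M$ vanishes, so (2) shows that, with probability at least $1/18$, both $j\in Z_2$ and $\|P_2Me_j\|^2\ge\sigma^2/6$. The vector $e_j$ then works.

*Case 2: $h\le\kappa_1$.* Since $\mathbb EP_0MP_0=M/9$, we have $\|P_0MP_0\|\ge1/18$ with probability at least $1/18$, by (2). Put $X=M(P_0-P_2)M$. Condition on $Z_1$ and apply Proposition 2.1 to $B=M(P_0+P_2)$. This gives $\mathbb E\|X\|\le4\kappa_1$. So, with probability at least $1/36$,
$$\|P_0MP_0\|\ge1/18\quad\text{and}\quad\|X\|\le144\kappa_1.$$
On this event, let $z$ be the eigenvector used in the list, and let $\lambda$ be its eigenvalue. Then $z$ is supported on $T_0$ and $\langle z,MP_0MP_0Mz\rangle=\lambda^3$. The identity
$$MP_0MP_0M-MP_2MP_2M=XP_0M+MP_2X$$
gives $\|P_2MP_2Mz\|\ge18^{-3}-288\kappa_1\ge10^{-4}$. Now use (6).

In the two remaining cases we show that, with probability at least $c\,3^{-2k}$, there is a unit vector $y$ such that $P_1y$ is supported on one of the sets $V$ used in the list, and
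$$\|P_2MP_2MP_1y\|\ge2\gamma.\tag{7}$$
Applying (6) to a net point within $\gamma$ of $P_1y$ then finishes the proof.

*Case 3: $\sigma\le\kappa_3$ and $\ell>\kappa_2$.* Apply Lemma 3.1 to $G=H$ and a set $J$ attaining $\ell$, obtaining $K,U,y$. Condition on $K\subset Z_1$, which has probability at least $3^{-2k}$. Then $U\cap T_1\in\mathcal F_{\kappa_2}(H,T_1)$.

Put $M'=H_{T\setminus K}$, so that $\|M'y\|\ge\eta_2$. Only triples of distinct indices outside $K$ contribute to the conditional expectation
$$\mathbb E\langle y,P_2MP_2MP_1y\rangle=\frac1{27}\Big(\|M'y\|^2-\sum_j|y_j|^2\|M'e_j\|^2\Big)\ge\frac{\eta_2^2-\kappa_3^2}{27}\ge4\gamma.$$
By (2), applied to the real part, (7) has conditional probability at least $2\gamma$.

*Case 4: $\sigma\le\kappa_3$, $\ell\le\kappa_2$ and $h>\kappa_1$.* Choose $J\subset T$ with $|J|\le k$ and a unit vector $w$ supported on $J$ with $\|Mw\|>\kappa_1$. Then
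$$\|P_{T\setminus J}Mw\|^2\ge\kappa_1^2-\kappa_2^2\ge\kappa_1^2/2.$$
Reveal the labels outside $J$, and let $Q_a$ be the projector onto $T_a\setminus J$. By (2), $\|Q_0Mw\|^2\ge\kappa'$ with probability at least $1/6$. Proposition 2.1, applied conditionally on $Q_1$ to $B=P_JM(Q_0+Q_2)$, gives $\mathbb E\|P_JM(Q_0-Q_2)MP_J\|\le4\kappa_2$. Hence, with probability at least $1/12$,
$$\|Q_0Mw\|^2\ge\kappa'\quad\text{and}\quad\|P_JM(Q_0-Q_2)MP_J\|\le48\kappa_2.\tag{8}$$

Fix such labels and put $G=HQ_0H$. Then $0\preceq G_T\preceq\mathrm I$ and $\|G_J\|\ge\kappa'$. Lemma 3.1 gives $K,U,y$ with
$$\langle y,Gy\rangle\ge\|G_Ty\|^2\ge\eta_1^2.$$
The diagonal entries of $G_T$ are at most $\kappa_3^2$. By (3), there is a partition $U=U'\cup U''$ with
$$\operatorname{Re}\langle y_{U''},Gy_{U'}\rangle\ge(\eta_1^2-\kappa_3^2)/4\ge\eta_1^2/5.$$
With probability at least $3^{-k}$, all indices in $U''$ receive label $2$ and all other indices in $J$ receive label $1$. In that event $G=HP_0H$ and $K\subset T_1$, so $U'=U\cap T_1$ belongs to $\mathcal F_{\kappa'}(HP_0H,T_1)$. Also $P_1y=y_{U'}$ and $P_2=Q_0-(Q_0-Q_2)+P_{U''}$. By (8),
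$$|\langle y_{U''},MP_2My_{U'}\rangle|\ge\eta_1^2/5-48\kappa_2-\kappa_2^2\ge\eta_1^2/10\ge2\gamma.$$
Since $U''\subset T_2$, this proves (7). □

It remains to amplify the probability $n^{-C}$. From now on $T$ is again the random sample.

**Proof of Theorem 1.2.** The lower bounds are trivial. For the upper bound, first let $A=H$ have zero diagonal. Take $Z$ independent of $T$, and let $\xi(Z,T)$ be a uniformly random member of $\mathcal L(Z,T)$. Fix $t>0$ and define
$$E=\{s(\xi(Z,T),T\cap Z_2)>c_0t\},\qquad\rho=\mathbb P(E\mid Z,T\cap Z_2),\qquad g=\mathbb E[\rho\mid T].$$
By Theorem 3.2, there is $\beta=n^{-C}$ such that $\mathbb P(E\mid T)\ge\beta$ whenever $\|H_T\|>t$. If also $g\le\beta^2/2$, Markov's inequality gives $\mathbb P(E,\ \rho\le\beta\mid T)\ge\beta/2$. Therefore
$$\mathbb P\big(\|H_T\|>t,\ g\le\beta^2/2\big)\le\frac2\beta\,\mathbb P(E,\ \rho\le\beta)=\frac2\beta\,\mathbb E\big[\rho\,\mathbf 1_{\{\rho\le\beta\}}\big]\le2\,\mathbb E\min\{1,g/\beta\}.$$
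With $N=\lceil2/\beta^2\rceil$, it follows that
$$\mathbb P(\|H_T\|>t)\le3\,\mathbb E\min\{1,Ng\}.$$

Let $T'$ be an independent copy of $T$, and put $\xi=\xi(Z,T')$. This vector is independent of $T$. Given $Z$, the set $T\setminus Z_2$ is independent of $T\cap Z_2$ and has the law of $T'\setminus Z_2$. Hence
$$\rho=\mathbb P\big(s(\xi,T\cap Z_2)>c_0t\mid Z,T\big).$$
Since $\xi$ is supported on $Z_2$, we have $s(\xi,T)\ge s(\xi,T\cap Z_2)$. Thus $\mathbb P(s(\xi,T)>c_0t\mid T)\ge g$.

Take independent copies $\xi_1,\dots,\xi_N$ of $\xi$, independent of $T$. Because $1-(1-g)^N\ge(1-1/e)\min\{1,Ng\}$, we obtain
$$\mathbb P(\|H_T\|>t)\le5\,\mathbb P\Big(\max_{i\le N}s(\xi_i,T)>c_0t\Big).$$
Neither $N$ nor the law of $\xi$ depends on $t$. Integrate against $pt^{p-1}\,dt$. Then choose a realization $\mathcal N=\{\xi_1,\dots,\xi_N\}$ for which the $p$th moment over $T$ is at least its average. This proves the first assertion for $H$.

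For $A=D+H$, add the coordinate vectors to $\mathcal N$ and use
$$s(x,T)\le\frac{\|RARx\|}{\|Rx\|}+\|RDR\|,\qquad\|RDR\|\le\max_j\frac{\|RARe_j\|}{\|Re_j\|}.$$
The second assertion follows from $|\mathcal N|^{1/q}\le C$. □

## 4. The entropy formula for the spectral norm

Fix $q$ as in Theorem 1.1, and write $\mathcal M=\mathcal M_q(H)$ and $\mu=\|H\|_{\max}$. If $u,v\in\mathcal U_q$, then both are at most twice their midpoint, which lies in $\mathcal U_q$. Thus $\|W_uHW_v\|\le2\mathcal M$, that is,
$$\|HW_vz\|_{(q)}\le2\mathcal M\|z\|\qquad(v\in\mathcal U_q).\tag{9}$$
Raising $m$ coordinates of $d$ to $1$ costs entropy at most $mL$. So (4) and (9) give
$$\|Hy\|_{(q)}^2\le4\max\{1,mL/q\}\,\mathcal M^2\|y\|^2\qquad(|\operatorname{supp}y|\le m).\tag{10}$$

The extra term in Theorem 1.1 enters only through the following lemma.

**Lemma 4.1.** *Let $\mathcal E$ be a diagonal matrix of independent Rademacher variables. Then*
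$$\Gamma:=\sup_{\|x\|\le1}\mathbb E\|H\mathcal Ex\|_{(q)}\le C\big[\mathcal M+\min\{\sqrt q\,\mu,\ L\mathcal M/\sqrt q\}\big].$$

**Proof.** We may assume $H\ne0$. Let $g_j$ be independent standard complex Gaussian variables, and put $w=H(g_jx_j)_j$. Conditioning on the signs of $\operatorname{Re}g_j$ and using Jensen's inequality gives
$$\mathbb E\|H\mathcal Ex\|_{(q)}\le\sqrt\pi\,\mathbb E\|w\|_{(q)}.$$
Each $|w_i|^2$ is exponential with mean $s_i^2=\sum_j|h_{ij}|^2|x_j|^2\le\mu^2$. By Proposition 2.2(b), for every $\theta>0$,
$$\theta\,\mathbb E\|w\|_{(q)}^2\le q+\mathbb EF(\sqrt\theta\,w).\tag{11}$$

First take $\theta=1/(2\mu^2)$. Using (10) with $m=1$, we find
$$\mathbb EF(\sqrt\theta\,w)\le\sum_id_i\frac{\theta s_i^2}{1-\theta s_i^2}\le2\theta\sum_j|x_j|^2\|W_dHe_j\|^2\le8\theta\mathcal M^2.$$
Hence $\mathbb E\|w\|_{(q)}^2\le2q\mu^2+8\mathcal M^2$, which gives the first bound.

For the second, put $m=\lceil L\rceil$ and $a=1+L^2/q$. Then $a\ge\max\{1,mL/q\}$. By (10), the $m$ largest entries of $x$ contribute at most $2\sqrt a\,\mathcal M$ to $\|H\mathcal Ex\|_{(q)}$. After removing them, we may assume $|x_j|^2\le1/m$ for all $j$.

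Take $\theta=q/(40a\mathcal M^2)$. The quantity
$$\mathbb EF(\sqrt\theta\,w)=\sum_i\mathbb E\log\big(1-d_i+d_ie^{\theta s_i^2|g_1|^2}\big)$$
is a convex function of $(|x_j|^2)_j$. The extreme points of $\{t\in[0,1/m]^n:\sum_jt_j\le1\}$ are the vectors $\mathbf 1_J/m$ with $|J|\le m$. It therefore suffices to bound this quantity for $x=\mathbf 1_J/\sqrt m$.

For such $x$, (10) gives $\theta\|w\|_{(q)}^2\le q\chi/10$, where $\chi=m^{-1}\sum_{j\in J}|g_j|^2$. We have $\mathbb E\chi^2\le2$ and $\mathbb P(\chi>10)\le2^me^{-5m}\le\delta^2$. Proposition 2.2(b) and Cauchy–Schwarz yield
$$\mathbb EF(\sqrt\theta\,w)\le q+\frac q{10\delta}\,\mathbb E\big[\chi\mathbf 1_{\{\chi>10\}}\big]\le2q.$$
By convexity this bound holds for all the vectors $x$ under consideration. Now (11) gives $\mathbb E\|w\|_{(q)}^2\le120a\mathcal M^2$. □

**Proof of Theorem 1.1.** We first remove the diagonal $D=A-H$. Passing to the diagonal does not increase the spectral norm. Since $q\ge L$, we also have $\mathcal M_q(D)=\|D\|$ and $\|D\|/e\le\mathbb E_q\|RDR\|\le\|D\|$. Consequently
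$$\mathbb E_q\|RAR\|\asymp\mathbb E_q\|RHR\|+\|D\|,\qquad\mathcal M_q(A)\asymp\mathcal M+\|D\|,$$
and we may assume $A=H$.

*Lower bound.* Proposition 2.2(a) implies $\|W_uB\|\le C\,\mathbb E_q\|RB\|$ for every matrix $B$ and every $u\in\mathcal U_q$. Let $u$ attain $\mathcal M$. By (3), some $B=P_SHP_{S^c}$ satisfies $\mathcal M\le4\|W_uBW_u\|$. Apply the preceding inequality on each side, with an independent copy $R'$ of $R$:
$$\mathcal M\le C\,\mathbb E_q\|RBR'\|=C\,\mathbb E_q\|RBR\|\le C\,\mathbb E_q\|RHR\|.$$
The equality holds because $S$ and $S^c$ are disjoint.

*Upper bound.* For a fixed vector $x$, write $y(x)=Rx/\|Rx\|$. We claim that
$$\mathbb E_q\|Hy(x)\|_{(q)}\le8\mathcal M+3\Gamma.\tag{12}$$
Let $S$ be a uniformly random subset of $[n]$, independent of $T$, and put $\mathcal E=P_S-P_{S^c}$. As a function of $S$ and $T\cap S$, choose $\phi=W_uz$, with $u\in\mathcal U_q$ and $\|z\|\le1$, such that
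$$\langle\phi,HP_SRx\rangle=\|HP_SRx\|_{(q)}.$$
With $y=y(x)$, homogeneity gives $\langle\phi,Hy_S\rangle=\|Hy_S\|_{(q)}$. Also $|\langle\phi,w\rangle|\le\|w\|_{(q)}$ for every $w$. The identities $y=2y_S-\mathcal Ey$ and $y_S=y_{S^c}+\mathcal Ey$ now give
$$\|Hy\|_{(q)}\le2|\langle\phi,Hy_{S^c}\rangle|+3\|H\mathcal Ey\|_{(q)}\le2\|RP_{S^c}H\phi\|+3\|H\mathcal Ey\|_{(q)}.$$
Average over $S$ with $T$ fixed. The last term contributes at most $3\Gamma$. For fixed $S$, the vector $\phi$ is independent of $RP_{S^c}$, so Proposition 2.2(a) and (9) give $\mathbb E_q\|RP_{S^c}H\phi\|\le4\mathcal M$. Minkowski's inequality proves (12).

Next, $P_{S^c}y(x)$ equals $y(x_{S^c})$ times a scalar in $[0,1]$. By (3),
$$\frac{\|RHRx\|}{\|Rx\|}=\|RHy(x)\|\le4\,\mathbb E_S\|RP_SHy(x_{S^c})\|.$$
For fixed $S$, the vector $y(x_{S^c})$ is independent of $RP_S$. Proposition 2.2(a) and (12) therefore give
$$\mathbb E_q\frac{\|RHRx\|}{\|Rx\|}\le64\mathcal M+24\Gamma.$$
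This holds for every $x$, so Theorem 1.2 and Lemma 4.1 complete the proof. □

## 5. Random subdictionaries

Let $\Phi$ be a matrix with $n$ columns of unit length. Put $H=\Phi^*\Phi-\mathrm I$, so that $\mu=\|H\|_{\max}$ is the coherence. Then $\|RHR\|$ is the distance from the identity to the Gram matrix of the columns indexed by $T$.

To make this distance small with failure probability $e^{-q}$, the bound (1) requires $\mu$ to be at most of order $1/q$. Theorem 1.1 gives a criterion that is necessary and sufficient up to constants. It allows $\mu$ of order $1/\sqrt q$, and it needs no assumption on $\mu$ if $\delta\ge e^{-\sqrt q}$.

**Corollary 5.1.** *Let $q\ge\max\{2,2\log n,L\}$ and $\tau>0$. Assume that $\mu\le\tau/\sqrt q$ or that $\delta\ge e^{-\sqrt q}$.*

*(a) If $\mathcal M_q(H)\le\tau$, then $\mathbb P(\|RHR\|>C\tau)\le e^{-q}$.*

*(b) If $\mathcal M_q(H)\ge\tau$, then $\mathbb P(\|RHR\|\ge c\tau)\ge e^{-Cq}$.*

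**Proof.** Part (a) follows from Theorem 1.1 and Markov's inequality. For (b), (4) gives $\mathcal M_{2q}(H)\le2\mathcal M_q(H)$. Theorem 1.1 then shows that
$$\mathbb E_{2q}\|RHR\|\asymp\mathbb E_q\|RHR\|\asymp\mathcal M_q(H).$$
Apply the Paley–Zygmund inequality to $\|RHR\|^q$. □

The dictionary of spikes and Walsh functions shows that the extra term in Theorem 1.1 is needed.

**Proposition 5.2.** *Let $r\ge2$ and $2r\le b\le r^2$ be integers, and put $N=2^b$. Let $\Phi=[\,\mathrm I\ \ N^{-1/2}\Psi\,]$, where $\Psi=((-1)^{i\cdot j})_{i,j\in\mathbb F_2^b}$. Take all probabilities equal to $\delta=2^{-b-r}$, and let $q=4r^2$. Then $q\ge\max\{2,2\log n,L\}$, and*
$$\mathbb E_q\|RHR\|\ge c\sqrt q\,\mu,\qquad\mathcal M_q(H)\le C\Big(\frac{\sqrt q}L\Big)^{1/2}\sqrt q\,\mu.$$

**Proof.** Here $n=2N$, $\mu=N^{-1/2}$, $\|H\|=1$ and $L/\sqrt q\asymp b/r$. The condition on $q$ follows from $b\le r^2$.

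Suppose $2^{-r}N\le m\le N$, so that $m\ge r$. A fixed set of $m$ indices contains exactly $r$ elements of $T$ with probability
$$\binom mr\delta^r(1-\delta)^{m-r}\ge\tfrac12(m\delta/r)^r\ge e^{-Cq}.$$
In particular, $T$ contains exactly $r$ spikes with probability at least $e^{-Cq}$. At least $2^{-r}N$ columns of $\Psi$ equal $1$ at all of these $r$ positions. With conditional probability at least $e^{-Cq}$, the set $T$ contains $r$ of those columns. Then $RHR$ has an $r\times r$ block with all entries equal to $\mu$, so $\|RHR\|\ge r\mu$. This proves the first inequality.

Now let $u\in\mathcal U_q$. Each summand of $\operatorname{Ent}(u)$ is nonnegative and at least $u_j\log(u_j/(e\delta))$. Therefore
$$\sum_{j:\,u_j\ge t}u_j\le\frac q{\log(t/(e\delta))}\qquad(t>e\delta).$$
Taking $t=1/N$ gives $\sum_ju_j\le Cr$. Taking $t=\mu$ shows that the set $J=\{j:u_j\ge\mu\}$ satisfies $\sum_{j\in J}u_j\le Cr^2/b$.

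The principal block of $W_uHW_u$ on $J^c$ has norm at most $\mu\|H\|=\mu$. The remaining entries have Frobenius norm at most $C\mu\sqrt{r^3/b}$. Since $r^3\ge b$, we conclude that $\mathcal M_q(H)\le C\mu r\sqrt{r/b}$. □

In this example the ratio $\mathbb E_q\|RHR\|/\mathcal M_q(H)$ is at least $c(L/\sqrt q)^{1/2}$. Adding columns orthogonal to each other and to $\Phi$ changes neither quantity, so the same holds with $q\asymp\log n$. Thus $L\asymp\sqrt q$ is the threshold for the entropy formula to hold for all matrices. Beyond the threshold, Theorem 1.1 bounds the ratio by $CL/\sqrt q$. We have not determined its worst-case order between these two bounds.
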